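# On the Convergence of Langevin Dynamics: Only the Mean Feels the Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Langevin diffusion for an arbitrary log-concave target $\nu_*=e^{-f}$ on $\mathbb R^d$, started from a point or a Gaussian. Let $\sigma^2$ be the largest eigenvalue of the covariance of $\nu_*$. We prove that the mixing time in KL-divergence equals the time $t_{\rm mean}$ that the *mean* of the diffusion needs to settle, up to an additive $\widetilde O(\sigma\sqrt{t_{\rm mean}}+\sigma^2)$. No curvature, smoothness or tail growth is assumed. Consequently, the diffusion mixes in time $O(\sigma^2\log^3 d)$ from most starting points, and from the center whenever $f$ is even. This gives an algorithm that samples a symmetric isotropic convex body from a cold start with $\widetilde O(d^2)$ membership queries.

The proof rests on a modified log-Sobolev inequality for subgaussian laws in which the only correction term involves the first moment. Its constant grows like the square root of the subgaussian parameter, so a linearly diverging estimate on that parameter is enough.

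## 1 Introduction

Many algorithms for sampling from $\nu_*=e^{-f}$ follow the overdamped Langevin diffusion
$$dZ_t=-\nabla f(Z_t)\,dt+\sqrt2\,dB_t. \tag{1.1}$$
Two examples are Langevin Monte Carlo (LMC), $x_{k+1}=x_k-\eta\nabla f(x_k)+\sqrt{2\eta}\,W_k$ with standard Gaussian $W_k$, and the proximal sampler
$$y_k\sim\mathcal N(x_k,\eta I_d),\qquad x_{k+1}\sim R_{y_k},\qquad R_y(dx)\propto e^{-f(x)-\|x-y\|^2/(2\eta)}dx. \tag{1.2}$$

Under a log-Sobolev inequality (LSI), the KL-divergence decays exponentially along (1.1), and a cold start costs only a logarithm. However, LSI forces quadratic tail growth. For a general convex potential only a Poincaré inequality is available, and the resulting cold-start bounds exceed the relaxation time by a power of $d$.

Erdogdu and Hosseinzadeh [EH21], building on [TV00], removed this loss for potentials whose Hessian decays at a prescribed rate. They combined a modified log-Sobolev inequality (mLSI),
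$$\mathrm H(\rho|\nu_*)\le\lambda\,\mathrm I(\rho|\nu_*)^{1-\delta}\,\mathrm M_s(\rho+\nu_*)^\delta, \tag{1.3}$$
with linearly diverging bounds on the $s$-th moment $\mathrm M_s$ of the iterates. Their argument shows that LSI is needed only for the laws that the dynamics actually visits. This raises a question that makes sense for every convex potential: *along the dynamics, which moments can prevent convergence at the log-Sobolev rate?*

We show that only the first moment can. Our contributions are the following.

- For every log-concave target and every $T$-subgaussian law $\rho$, we prove
$$\mathrm H(\rho|\nu_*)\le 2\big\langle \mathbb E_\rho\nabla f,\ \mathbb E_\rho x-\mathbb E_{\nu_*}x\big\rangle+\widetilde O(\sigma\sqrt T+\sigma^2)\,\mathrm I(\rho|\nu_*)+\epsilon .$$
This follows from a Talagrand inequality that holds modulo translations.
- We deduce that the diffusion has mixed once its mean has been nearly at rest for a short time. This determines the mixing time for each target and each starting point, to first order whenever it is much larger than $\sigma^2\log^3d$.
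- For even potentials, a cold start costs only logarithmic factors, whatever the tails. We give the resulting rates for LMC, for non-smooth potentials and for convex bodies.
- Without symmetry, we show that the diffusion can need time $\sigma^2\sqrt d$ even when started at the exact mean of the target.

Section 2 discusses earlier work. Sections 3 and 4 state the results, Section 5 gives examples, and Sections 6–9 contain the proofs.

### 1.1 Notation

We write $\mathrm H(\rho|\nu)=\int\log\frac{d\rho}{d\nu}\,d\rho$ and $\mathrm I(\rho|\nu)=\int\|\nabla\log\frac{d\rho}{d\nu}\|^2d\rho$. Mutual information is $\mathrm{MI}$, and $\mathrm{Ent}(Q)$ is the Shannon entropy of a discrete variable. The mean of $\rho$ is $m(\rho)$, its centered translate is $\bar\rho$, and $m_*=m(\nu_*)$. The quadratic Wasserstein distance satisfies
$$\mathcal W_2^2(\rho,\nu)=\|m(\rho)-m(\nu)\|^2+\mathcal W_2^2(\bar\rho,\bar\nu).$$
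We call $\rho$ *$T$-subgaussian* if $\int e^{\langle\theta,x\rangle}d\bar\rho\le e^{T\|\theta\|^2/2}$ for all $\theta$. Log-concave measures are assumed to have densities. The letters $C,c$ denote positive universal constants, and $\widetilde O$ hides logarithms.

## 2 Related Work

Rates for LMC under LSI were given in [VW19], under (1.3) in [EH21], and under inequalities between Poincaré and LSI in [CELSZ22]. For convex potentials one also has $\mathrm H(\rho_t|\nu_*)\le\mathcal W_2^2(\rho_0,\nu_*)/(2t)$ [AGS08], with an analogue for the proximal sampler [CCSW22].

Two recent preprints show that linear functions determine the functional inequalities of a log-concave measure. The Poincaré constant is $O(\sigma^2)$, as conjectured by Kannan, Lovász and Simonovits (KLS); see [BKL26], which builds on a criterion of Song and Zhang. The LSI constant is comparable to the subgaussian parameter, as conjectured by Bizeul [OAI26]. **We use both theorems as inputs.** They describe the worst initial law, and the second does not apply to a target with subquadratic tails. We apply it to an auxiliary measure instead.

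Salez [Sal25] proved that non-negatively curved diffusions started at a point have a cutoff as soon as the mixing time is much larger than the relaxation time. His argument does not say when the cutoff occurs. Chafaï and Fathi [CF24] located it for strongly convex potentials whose spectral gap equals the curvature bound. Corollary 4 locates it for all convex potentials with $t_{\rm mix}\gg\sigma^2\log^3d$.

Several ingredients of our proof have earlier sources. Lemma 8 is essentially the stochastic localization argument of Eldan and Lehec [EL14]; a related statement for convex restrictions appears in [RH26, §10]. Lemma 10 uses a covering bound of the dual Sudakov type studied in [MMP19]. Lemma 11 uses the optimality conditions of rate-distortion theory [Bla72] and of mixture likelihoods [Lin83]. Entropy and mutual information also appear in Zhang's comparison of weak and strong moments [Zha26], which we do not use.

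### 2.1 Comparison

The table lists diffusion times that suffice for constant accuracy from a cold start at the center. Unlike ours, the bound of [EH21] allows bounded non-convex perturbations.

| Work | Potential | Time |
|---|---|---|
| [EH21] | Hessian $\gtrsim(1+\Vert x\Vert)^{\alpha-2}$, growth $\alpha$ | $\widetilde O(d^{2/\alpha-1})$ |
| [OAI26] | convex, $\nu_*$ is $T$-subgaussian | $\widetilde O(T)$ |
| [CELSZ22] with [BKL26] | convex, Hölder gradient | $\widetilde O(\sigma^2d)$ |
| [AGS08] with [BKL26], in total variation | convex | $O(\sigma^2\sqrt d)$ |
| **This work** | convex and even | $O(\sigma^2\log^3d)$ |
| **This work** | convex, any starting point | $t_{\rm mean}+\widetilde O(\sigma\sqrt{t_{\rm mean}}+\sigma^2)$, and at least $t_{\rm mean}$ |

## 3 Main Results

We follow the three-step plan of [EH21]: an mLSI, a diverging moment bound, and their combination.

**Assumption 1 (Convexity).** *The potential $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, and $\mathrm{Cov}(\nu_*)\preceq\sigma^2I_d$.*

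For a law with finite Fisher information, put $v(\rho)=\int\nabla\log\frac{d\rho}{d\nu_*}\,d\rho$. This equals $\mathbb E_\rho\nabla f$ when $f$ is finite and its gradient is $\rho$-integrable.

**Theorem 1 (mLSI).** *Let Assumption 1 hold. For $T\ge0$ and $\epsilon\in(0,1]$, set*
$$\ell=\log\frac{3d(1+T/\sigma^2)}{\epsilon},\qquad \lambda=C\big(\sigma\sqrt{T\ell}+\sigma^2\ell\big).$$
*Every $T$-subgaussian law $\rho$ satisfies*
$$\mathcal W_2^2(\rho,\nu_*)\le\|m(\rho)-m_*\|^2+\lambda\big(\mathrm H(\rho|\nu_*)+\epsilon\big). \tag{3.1}$$
*If its relative entropy and Fisher information are finite, then*
$$\mathrm H(\rho|\nu_*)\le2\langle v(\rho),m(\rho)-m_*\rangle+\lambda\,\mathrm I(\rho|\nu_*)+\epsilon. \tag{3.2}$$
*If moreover $\|v(\rho)\|\le c/\sigma$, then*
$$\mathrm H(\rho|\nu_*)\le3\lambda\,\mathrm I(\rho|\nu_*)+2\epsilon. \tag{3.3}$$

The target itself need not be subgaussian. The order $\sqrt T$ in (3.1) is optimal: for the Laplace target and $\rho=\mathcal N(0,T)$ with $T$ large, $\mathcal W_2^2\asymp T$ and $\mathrm H\asymp\sqrt T$. It matters that $\lambda$ is sublinear in $T$, because $T$ will grow linearly with time.

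**Assumption 2 (Initialization).** *The initial law is $\rho_0=\mathcal N(x,\tau I_d)$ with $\tau\ge0$. If $f$ takes infinite values, then $\tau=0$ and $x$ lies in the support of $\nu_*$.*

Let $\rho_t$ be the law of $Z_t$ and $m_t=m(\rho_t)$. For non-smooth $f$ we use the diffusion constructed in [ASZ09], which reflects at the boundary of the support. For the proximal sampler, $\rho_t$ denotes the law of $x_k$ at $t=k\eta$.

**Proposition 2.** *Under Assumptions 1 and 2, $\rho_t$ is $(\tau+2t)$-subgaussian, for both the diffusion and the proximal sampler.*

For a large universal constant $A$, define the window
$$w(t,\epsilon)=A\big(\sigma\sqrt{\tau+t}\;\ell_t^{3/2}+\sigma^2\ell_t^3\big),\qquad \ell_t=\log\frac{3d\,(1+(\tau+t)/\sigma^2)}{\epsilon}.$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $t\ge0$, $\epsilon\in(0,1]$ and $w=w(t,\epsilon)$. The diffusion satisfies $\mathrm H(\rho_s|\nu_*)\le\epsilon$ for all $s\ge t+w$ under either of the following conditions.*

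1. *The set of times $s\le t+w$ at which $\|\frac{d}{ds}m_s\|\le c/\sigma$ has Lebesgue measure at least $w$.*
2. *$\|m_s-m_*\|^2\le16(\sigma^2+\tau+2s)$ for all $s\in[t,t+w]$.*

*Under condition 2, the same holds for the proximal sampler with $\eta\le\sigma^2$, with $t$ and $s$ restricted to multiples of $\eta$.*

Condition 1 does not involve $m_*$. It says that a mean at rest cannot hide a slow nonlinear observable for longer than $w$. Condition 2 has a converse. To state it, define
$$t_{\rm mix}(\epsilon)=\inf\{t:\mathrm H(\rho_t|\nu_*)\le\epsilon\},\qquad t_{\rm mean}=\sup\{t:\|m_t-m_*\|^2>16(\sigma^2+\tau+2t)\},$$
with $\sup\emptyset=0$.

**Corollary 4.** *Under Assumptions 1 and 2, the diffusion satisfies, for every $\epsilon\in(0,1]$,*
$$t_{\rm mean}\le t_{\rm mix}(\epsilon)\le t_{\rm mean}+w(t_{\rm mean},\epsilon).$$

In particular, fix $\epsilon$ and take any sequence of targets and initializations with $\tau\le\sigma^2$ and $t_{\rm mix}(\epsilon)/(\sigma^2\log^3(3d))\to\infty$. Then $t_{\rm mix}(\epsilon)/t_{\rm mean}\to1$.

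## 4 Further Implications

### 4.1 Even potentials and typical starting points

**Corollary 5.** *Let Assumption 1 hold and let $\epsilon,\delta\in(0,1]$.*

*(a) If $f$ is even and Assumption 2 holds with $x=0$ and $\tau\le\sigma^2$, then $t_{\rm mix}(\epsilon)\le C\sigma^2\log^3(3d/\epsilon)$.*

*(b) For any $f$, the bound $t_{\rm mix}(\epsilon)\le C\sigma^2\log^3(3d/(\epsilon\delta))$ holds from every starting point outside a set of $\nu_*$-measure at most $\delta$.*

*Both statements also hold for the proximal sampler with $\eta\le\sigma^2$.*

For example, reflected Brownian motion started at the center of any symmetric convex body with identity covariance mixes in time $O(\log^3d)$.

### 4.2 Weakly smooth potentials

**Corollary 6.** *Let $f$ be even, satisfy Assumption 1, and obey $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\beta$ for some $\beta\in(0,1]$. Let $\epsilon\in(0,1]$ and $t_1=C\sigma^2\log^3(3d/\epsilon)$. If*
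$$N\ge3d\,t_1^{1+1/\beta}(L/\epsilon)^{2/\beta},$$
*then the $N$-th iterate of LMC, with $x_0=0$ and $\eta=t_1/N$, is within total variation $\epsilon$ of $\nu_*$.*

Tail growth enters only through $\sigma$. For $\|x\|^\alpha$ one has $\sigma^2\asymp d^{2/\alpha-1}$, and the rate agrees with the one that [CELSZ22] derive from (1.3). The difference is that no lower bound on the Hessian is needed here.

### 4.3 Non-smooth potentials and convex bodies

**Corollary 7.** *Let $\epsilon\in(0,1]$.*

*(a) If $f$ is even, $L$-Lipschitz and satisfies Assumption 1, one can sample $\nu_*$ to total variation $\epsilon$ with $O(L^2\sigma^2\log^4(3L\sigma/\epsilon))$ expected evaluations of $f$.*

*(b) Let $K=-K$ be a convex body that contains the unit ball and whose uniform law has covariance at most $\sigma^2I_d$. One can sample that law to total variation $\epsilon$ with $\widetilde O(d^2\sigma^2)$ expected membership queries.*

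*Neither algorithm needs a warm start.*

For isotropic $K$ this is $\widetilde O(d^2)$, the cost previously known from a warm start. From a cold start, and without symmetry, Kook and Vempala [KV25] obtained $\widetilde O(d^{2.75})$. The argument behind the fourth row of the table gives $\widetilde O(d^{2.5})$ at constant accuracy.

## 5 Applications

The first two examples show that both terms of the window are needed, up to logarithms. The third shows that symmetry cannot be dropped from Corollary 5(a).

**Example 1 (Quadratic tails).** For the standard Gaussian started at $0$, we have $t_{\rm mean}=0$ and $\mathrm H(\rho_t|\nu_*)\ge de^{-4t}/4$. Hence $t_{\rm mix}(\epsilon)\ge\frac14\log\frac d{4\epsilon}$.

**Example 2 (Linear tails).** Take $f(x)=|x|+\log2$ on the line and start at $R\gg1$. Until it reaches $0$, the diffusion is $R-t+\sqrt2B_t$. Thus $t_{\rm mean}\le R-c\sqrt R$, whereas $t_{\rm mix}(1)\ge R$.

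**Example 3 (A mean that leaves equilibrium).** We construct targets on $\mathbb R^{d+2}$ with $\sigma\le C$ for which the diffusion started at $m_*$ needs time $c\sqrt d$.

For $y\in\mathbb R^d$ and $u\in\mathbb R$, put $s=\sqrt{1+\|y\|^2}$ and
$$f_0(y,u)=\tfrac12\|y\|^2+\tfrac12u^2+\tfrac12(s+u)_+^2 .$$
This potential is 1-strongly convex, so $u$ and $s$ have variance at most 1 under the law proportional to $e^{-f_0}$. The identity $\mathbb E\,\partial_uf_0=0$ gives $D:=-\mathbb Eu\ge\mathbb Es/2$. The identity $\mathbb E\langle y,\nabla_yf_0\rangle=d$ gives $d\le\mathbb E[2s^2+u_+s]\le3\,\mathbb Es^2$. Hence $D\ge\sqrt d/4$ for large $d$.

With $t_0=1/200$ and $b=e^{-t_0/2}$, define
$$f(y,u,z)=f_0(y,u)+\sqrt{1+z^2}+\tfrac12(u-z+bD)_+^2+\text{const}.$$
Under the product law defined by the first two terms, the third term vanishes with probability tending to 1. So $\nu_*$ is at most twice that product law. It follows that $\sigma\le C$ and $m_*=(0,-D+O(1),O(1))$.

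Start at $m_*$. The drift of $y$ points inward, so $\sup_{t\le t_0}\|y_t\|^2\le2dt_0+O_{\mathbb P}(\sqrt d)$. Thus $s\le D/2$ on $[0,t_0]$ with probability tending to 1. While $s+u<0$, Grönwall's lemma shows that $(u,z)/D$ stays within $o_{\mathbb P}(1)$ of the solution of
$$U'=-U-(U-V+b)_+,\qquad V'=(U-V+b)_+,\qquad (U,V)(0)=(-1,0).$$
Since $U\le-e^{-t}$, the condition $s+u<0$ persists up to $t_0$. Also $V(t_0)>0$. Otherwise $V\equiv0$, $U\le-b$ and $U=-e^{-t}$ on $[0,t_0]$, which is impossible at $t_0$.

The drift of $z$ is always at least $-1$. Therefore at $t=V(t_0)D/2$ we have $z_t\ge V(t_0)D/4$ with probability tending to 1, while $z=O_{\mathbb P}(1)$ under $\nu_*$.

## 6 Proof of Modified Log-Sobolev Inequality

We use the following results on log-concave measures $\mu$.

- **(F1)** [BKL26, Theorem 1.1] $\mathrm{Var}_\mu(g)\le C\|\mathrm{Cov}(\mu)\|_{\rm op}\int\|\nabla g\|^2d\mu$ for all locally Lipschitz $g\in L^2(\mu)$.
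- **(F2)** [OAI26, Theorem 1.1 and its transport corollary] If $\mu$ is $K$-subgaussian, then $\mathcal W_2^2(\nu,\mu)\le CK\,\mathrm H(\nu|\mu)$ for all $\nu$ with finite second moment.
- **(F3)** [KL25] If $\mu$ lives on $\mathbb R^k$ and has covariance $SI_k$, its density is at most $(C/\sqrt S)^k$.

We also use two elementary facts. First, if $\int e^{\langle\theta,x-a\rangle}d\nu\le2e^{K\|\theta\|^2}$ for all $\theta$, then $\nu$ is $CK$-subgaussian. Second, log-concavity gives $\log\int e^{\langle\theta,x-m_*\rangle}d\nu_*\le C\sigma^2\|\theta\|^2$ for $\|\theta\|\le c/\sigma$. The variational formula for entropy then yields, for a universal $C_0\ge1$,
$$\|m(\nu)-m_*\|\le C_0\sigma\Big(\mathrm H(\nu|\nu_*)+\sqrt{\mathrm H(\nu|\nu_*)}\Big). \tag{6.1}$$

The plan is to write $\rho$ as a mixture of $O(\log d)$-subgaussian laws whose label carries little information. We then show that all such components are close to translates of one another.

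Until further notice, $\sigma=1$, $m_*=0$, the support of $\nu_*$ is compact, and $\ell_0=\log(3d)$.

### 6.1 Covering the means of low-entropy laws

**Lemma 8.** *Let $\mu$ be log-concave and compactly supported, with $\mathrm{Cov}(\mu)\preceq I_d$. There is a probability measure $\mu^\circ\le2\mu$ such that $\int e^{\langle\theta,x-m(\mu)\rangle}d\mu^\circ\le2e^{C\ell_0\|\theta\|^2}$ for all $\theta$.*

**Proof.** Let $X\sim\mu$, and let $B$ be an independent Brownian motion. Let $a_t$ and $A_t$ be the mean and covariance of $X$ given $(sX+B_s)_{s\le t}$, and write $\mathbb E_t$ for this conditional expectation. The conditional law is $t$-strongly log-concave, so $A_t\preceq I_d/t$. Moreover $a_t\to X$. The standard localization equations are
$$da_t=A_t\,dW_t,\qquad dA_t=\sum_iG_{i,t}\,dW_{i,t}-A_t^2dt,\qquad G_{i,t}=\mathbb E_t\big[(X-a_t)_i(X-a_t)^{\otimes2}\big],$$
where $W$ is a Brownian motion.

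Let $\zeta$ be the first time at which $\|A_t\|_{\rm op}=2$. For $t\le\zeta$ and a unit vector $u$, put $G=\sum_iu_iG_{i,t}$. By (F1),
$$\|G\|_{\rm HS}^2=\mathrm{Cov}_t\big(\langle u,X\rangle,\langle G(X-a_t),X-a_t\rangle\big)\le C\|G\|_{\rm HS}.$$
The third-moment tensor is symmetric, so $\|G\|_{\rm HS}^2=\sum_i\|G_{i,t}u\|^2$. Hence $\sum_iG_{i,t}^2\preceq CI_d$.

Let $M_t=\sum_i\int_0^{t\wedge\zeta}G_{i,s}\,dW_{i,s}$. The second derivative of $\mathrm{Tr}\exp$ at $M$ in direction $G$ is at most $\mathrm{Tr}(e^MG^2)$. So $e^{-Cr^2t}\,\mathrm{Tr}\,e^{rM_t}$ is a supermartingale for each $r>0$. Since $A_\zeta\preceq I_d+M_\zeta$, optional stopping gives $\mathbb P(\zeta\le t_0)\le de^{Cr^2t_0-r}$. This is at most $1/2$ for $r=2\ell_0$ and $t_0=c/\ell_0$.

On $E=\{\zeta>t_0\}$ we have $\int_0^\infty A_t^2dt\preceq(4t_0+1/t_0)I_d$. The exponential supermartingale of $\langle\theta,a_t\rangle$ therefore gives
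$$\mathbb E\big[\mathbf 1_Ee^{\langle\theta,X-a_0\rangle}\big]\le e^{C\ell_0\|\theta\|^2}.$$
Take for $\mu^\circ$ the law of $X$ given $E$. ∎

**Lemma 9.** *For each $\nu$ with $\mathrm H(\nu|\nu_*)<\infty$ there is a log-concave $\nu'$ with the same mean, $\mathrm{Cov}(\nu')\preceq CI_d$, and $\mathrm H(\nu'|\nu_*)\le2\mathrm H(\nu|\nu_*)$.*

**Proof.** Put $z=m(\nu)$. For $S\ge1$, $\theta\in\mathbb R^d$ and $M\succeq0$, define
$$D_S(\theta,M)=-\log\int e^{\langle\theta,x-z\rangle-\frac12\langle M(x-z),x-z\rangle}d\nu_*-\frac S2\mathrm{Tr}M,\qquad g(S)=\max_{\theta,M} D_S.$$
The point $z$ is interior to the support. Restricting the integral to a small ball around $z$ shows that $D_S\to-\infty$ at infinity, so the maximum is attained.

Let $\nu_S$ be the log-concave probability measure proportional to the integrand at a maximizer $(\theta,M)$. The first-order conditions give
$$m(\nu_S)=z,\qquad\mathrm{Cov}(\nu_S)\preceq SI_d,\qquad\mathrm{Cov}(\nu_S)M=SM.$$
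In particular $\mathrm H(\nu_S|\nu_*)=g(S)$.

Let $F$ be the range of $M$ and $k=\dim F$. The marginal of $\nu_S$ on $F$ has covariance $SI_k$. By Prékopa's theorem its potential has Hessian at least $M$. The Brascamp–Lieb inequality gives $SM\preceq I_d$, and hence $S\,\mathrm{Tr}M\le k$.

We now bound $k$. Let $h$ be the differential entropy of this marginal. Let $e^{-U}$ be the marginal density of $\nu_*$ on $F$, and $U_0=\min U$. Then $U_0\le\int Ue^{-U}\le\frac k2\log(2\pi e)$. By (F3),
$$h-U_0\ge k\log R,\qquad R=c\sqrt S.$$
For $b\in(0,1)$, convexity and a dilation about a minimizer of $U$ give $\int e^{-bU}\le b^{-k}e^{(1-b)U_0}$. Data processing gives $\int U\,d\nu_S\le h+g(S)$. Inserting both into Gibbs' inequality $h\le b\int U\,d\nu_S+\log\int e^{-bU}$, we obtain
$$k\big[(1-b)\log R-\log(1/b)\big]\le b\,g(S).$$
For $b=e^2/R$ and $S$ large, the bracket is at least 1. Thus $k\le Cg(S)/\sqrt S$, and
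$$g(2S)\ge D_{2S}(\theta,M)\ge g(S)-k/2\ge(1-C/\sqrt S)\,g(S).$$

Once $S$ exceeds the squared diameter of the support, the variational formula for entropy gives $g(S)\le\mathrm H(\nu|\nu_*)$. Iterating over $S,2S,4S,\dots$ shows that $g(S)\le2\mathrm H(\nu|\nu_*)$ for a large universal $S$. Take $\nu'=\nu_S$. ∎

**Lemma 10.** *Let $\nu_J$ be a random probability measure with $\mathbb E\,\mathrm H(\nu_J|\nu_*)\le P$, and let $\delta\in(0,1]$. There is a discrete function $Q$ of $J$ such that*
$$\mathrm{Ent}(Q)\le13(\delta P+1),\qquad\mathbb E\|m(\nu_J)-Q\|^2\le C\ell_0\delta^{-2}(\delta P+1).$$

**Proof.** For $q\ge1$ let $\mathcal B_q=\{m(\nu):\mathrm H(\nu|\nu_*)\le q\}$. We claim that $\mathcal B_q$ has a net $\mathcal N_q$ of radius $r=C\sqrt{\ell_0q}$ with at most $e^{12q}$ points.

Otherwise there are $n=\lceil e^{12q}\rceil$ points $z_i\in\mathcal B_q$ at mutual distances at least $r$. Lemmas 9 and 8 give measures $\nu_i^\circ\le2\nu_i$ with $\mathrm H(\nu_i|\nu_*)\le2q$, where $\nu_i^\circ$ has Gaussian tails around $z_i$. If $V_i$ is the open Voronoi cell of $z_i$, a union bound gives
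$$\nu_i^\circ(V_i^c)\le2ne^{-cr^2/\ell_0}\le1/2.$$
So $\nu_i(V_i)\ge1/4$ for every $i$. Some $i$ has $\nu_*(V_i)\le1/n$, and then $\mathrm H(\nu_i|\nu_*)\ge\frac14\log n-\log2>2q$. This contradiction proves the claim.

Now put $q=\lfloor\delta\,\mathrm H(\nu_J|\nu_*)\rfloor+1$, so that $\mathbb Eq\le\delta P+1$. The mixture $\delta\nu_J+(1-\delta)\nu_*$ shows that $\delta m(\nu_J)\in\mathcal B_q$. Let $Q$ be a point of $\delta^{-1}\mathcal N_q$ nearest to $m(\nu_J)$. This gives the distance bound. Assigning weight $e^{-13q}$ to each point of the $q$-th net uses total weight less than 1, so $\mathrm{Ent}(Q)\le13\,\mathbb Eq$. ∎

### 6.2 Decomposition into subgaussian components

**Lemma 11.** *Let $\rho$ be $T$-subgaussian with $H=\mathrm H(\rho|\nu_*)<\infty$. There is a pair $(X,Y)$ with $X\sim\rho$ such that the conditional law $\rho_Y$ of $X$ is $C\ell_0$-subgaussian with mean $Y$, and*
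$$\mathbb E\,\mathrm H(\rho_Y|\nu_*)\le2H+28,\qquad\mathbb E\|Y-m(\rho)\|^2\le C\sqrt{\ell_0(T+\ell_0)}\,H+C(T+\ell_0).$$

**Proof.** Fix $K>0$. For a probability measure $\omega$, put
$$Z_\omega(x)=\int e^{-\|x-y\|^2/(2K)}\omega(dy),\qquad \Gamma(\omega)=\int\log Z_\omega\,d\rho.$$
Projecting $\omega$ onto the support of $\nu_*$ does not decrease $\Gamma$. Hence a maximizer $\omega$, carried by this compact set, exists. Differentiating towards a point mass gives
$$\int e^{-\|x-y\|^2/(2K)}Z_\omega(x)^{-1}\rho(dx)\le1\quad\text{for all }y. \tag{6.2}$$
Equality holds $\omega$-almost everywhere, since the left side has $\omega$-average 1.

Let $(X,Y)$ have law $e^{-\|x-y\|^2/(2K)}Z_\omega(x)^{-1}\rho(dx)\,\omega(dy)$. Its marginals are $\rho$ and $\omega$. Applying (6.2) at $Y+K\theta$ gives
$$\mathbb E\big[e^{\langle\theta,X-Y\rangle}\,\big|\,Y\big]\le e^{K\|\theta\|^2/2}.$$
So $\rho_Y$ has mean $Y$ and is $K$-subgaussian.

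Write $\iota=\mathrm{MI}(X;Y)$. By construction $\iota=-\mathbb E\|X-Y\|^2/(2K)-\Gamma(\omega)<\infty$, and $\mathbb E\,\mathrm H(\rho_Y|\nu_*)=H+\iota$. Let $Q$ be given by Lemma 10 with $P=H+\iota$, and let $\omega'$ be its law. Since $Z_{\omega'}(X)\ge\omega'(\{Q\})e^{-\|X-Q\|^2/(2K)}$ and $\mathbb E[X|Y]=Y$,
$$\Gamma(\omega)\ge \Gamma(\omega')\ge-\mathrm{Ent}(Q)-\frac{\mathbb E\|X-Y\|^2+\mathbb E\|Y-Q\|^2}{2K}.$$
Therefore
$$\iota\le\Big(13+\frac{C\ell_0}{\delta^2K}\Big)\big(\delta(H+\iota)+1\big).$$
Choose $\delta=1/28$, and $K$ a multiple of $\ell_0$ that makes the first factor 14. Then $\iota\le H+28$, which is the first bound.

For the second bound, apply Lemma 10 again with $P=2H+28$ and a new $\delta$. Subgaussianity of $\rho$ gives $\|m(\nu)-m(\rho)\|^2\le2T\,\mathrm H(\nu|\rho)$ for all $\nu$. Using this for the law of $X$ given $Q$, together with $\mathbb E[Y|Q]=\mathbb E[X|Q]$, we get
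$$\begin{aligned}
\mathbb E\|Y-m(\rho)\|^2&=\mathbb E\|Y-\mathbb E[Y|Q]\|^2+\mathbb E\|\mathbb E[X|Q]-m(\rho)\|^2\\
&\le\mathbb E\|Y-Q\|^2+2T\,\mathrm{Ent}(Q)\\
&\le C(\ell_0\delta^{-2}+T)(\delta H+1).
\end{aligned}$$
Take $\delta=\sqrt{\ell_0/(T+\ell_0)}$. ∎

### 6.3 Comparing two components

The next lemma is what allows us to use (F2). From the point of view of a subgaussian law, any log-concave reference measure can be replaced by a subgaussian one at no cost in entropy.

**Lemma 12.** *Let $\mu_0$ be log-concave with compact support, and let $\nu$ be centered and $K$-subgaussian. There is a log-concave, $2K$-subgaussian $\mu$ with $\mathrm H(\nu|\mu)\le\mathrm H(\nu|\mu_0)$.*

**Proof.** Put $e_\theta(x)=e^{\langle\theta,x\rangle-K\|\theta\|^2}$ and $M_\omega=\int e_\theta\,\omega(d\theta)$. We minimize $\int M_\omega^{-1}d\mu_0$ over probability measures $\omega$. Projecting $2K\theta$ onto the support of $\mu_0$ does not decrease $e_\theta$ on that support, so a compactly supported minimizer $\omega$ exists.

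Call the minimum $Z$. Comparison with the point mass at $0$ gives $Z\le1$. As in (6.2),
$$\int e_\theta M_\omega^{-2}\,d\mu_0\le Z\quad\text{for all }\theta, \tag{6.3}$$
and by continuity equality holds on the support of $\omega$.

Let $\theta_0$ be a point of least norm in that support, and define the probability measure
$$\mu=Z^{-1}e_{\theta_0}M_\omega^{-2}\,\mu_0.$$
It is log-concave because $\log M_\omega$ is convex. By (6.3) at $\theta_0+\theta$, we have $\int e^{\langle\theta,x-2K\theta_0\rangle}d\mu\le e^{K\|\theta\|^2}$, so $\mu$ is $2K$-subgaussian.

Jensen's inequality and the choice of $\theta_0$ give
$$\int\log M_\omega\,d\nu\le\log\int e^{-K\|\theta\|^2/2}\omega(d\theta)\le-\tfrac K2\|\theta_0\|^2.$$
Since $\nu$ is centered,
$$\mathrm H(\nu|\mu)=\mathrm H(\nu|\mu_0)+K\|\theta_0\|^2+2\int\log M_\omega\,d\nu+\log Z\le\mathrm H(\nu|\mu_0).\qquad∎$$

**Lemma 13.** *If $\nu_0,\nu_1$ are $K$-subgaussian with $K\ge1$, and $H_i=\mathrm H(\nu_i|\nu_*)$, then*
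$$\mathcal W_2^2(\bar\nu_0,\bar\nu_1)\le CK(H_0+H_1+1).$$

**Proof.** Write $a_i=m(\nu_i)$ and $a_1=a_0+re$, with $r\ge0$ and $\|e\|=1$. By (6.1), $r\le C(H_0+H_1+1)$.

Take independent variables $X_i\sim\nu_i$, $X_*\sim\nu_*$, $U$ uniform on $[-1,1]$, and $V$ uniform on $[-1,r+1]$. Let $\nu_i'$ be the law of $X_i-a_i-Ue$. Let $\mu_0$ be the law of $X_*-a_0-Ve$, which is log-concave. For both values of $i$, the law of $X_*-a_i-Ue$ is at most $(1+r/2)\mu_0$. By data processing,
$$\mathrm H(\nu_i'|\mu_0)\le H_i+\log(1+r/2).$$

The mixture $\nu=(\nu_0'+\nu_1')/2$ is centered and $(K+1)$-subgaussian. Lemma 12 gives a log-concave, $4K$-subgaussian $\mu$ with
$$\mathrm H(\nu_0'|\mu)+\mathrm H(\nu_1'|\mu)\le2\mathrm H(\nu|\mu)+2\log2\le C(H_0+H_1+1).$$
The claim follows from (F2), the triangle inequality, and $\mathcal W_2(\nu_i',\bar\nu_i)\le1$. ∎

### 6.4 Proof of Theorem 1

Assume $H=\mathrm H(\rho|\nu_*)<\infty$. Let $\nu^\circ\le2\nu_*$ be given by Lemma 8. It is $C\ell_0$-subgaussian and has relative entropy at most $\log2$. The inequality $\mathcal W_2(\nu^\circ,\nu_*)\le2\|\nu^\circ-\nu_*\|_{\dot H^{-1}(\nu_*)}$ [Pey18], together with (F1) and $\chi^2(\nu^\circ|\nu_*)\le1$, gives $\mathcal W_2(\bar\nu^\circ,\nu_*)\le C$.

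Decompose $\rho$ by Lemma 11. Since $\mathcal W_2^2$ is convex under mixtures,
$$\mathcal W_2^2(\bar\rho,\bar\nu^\circ)\le\mathbb E\|Y-m(\rho)\|^2+\mathbb E\,\mathcal W_2^2(\bar\rho_Y,\bar\nu^\circ).$$
Lemmas 11 and 13 now give
$$\mathcal W_2^2(\bar\rho,\bar\nu_*)\le C\big(\sqrt{T\ell_0}+\ell_0\big)H+C(T+\ell_0). \tag{6.4}$$

*Removing compact support.* Condition both measures on a large ball. The conditioned laws are at most twice the original ones, so the covariance and subgaussian bounds change by universal factors. Their means, relative entropy and Wasserstein distance converge as the ball grows. Hence (6.4) holds in general.

*Reducing the additive term.* Apply (6.4) to $\rho^{\otimes n}$ and $\nu_*^{\otimes n}$ with $n=\lceil(1+T)/\epsilon\rceil$. The parameters $T$ and $\sigma$ are unchanged. Both $\mathcal W_2^2$ and $H$ are multiplied by $n$, and $\ell_0$ becomes $\log(3dn)\le2\ell$. Dividing by $n$ proves (3.1) for $\sigma=1$. The general case follows by scaling.

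*The mLSI.* Let $(X,X_*)$ be the optimal coupling of $\rho$ and $\nu_*$, and write $I=\mathrm I(\rho|\nu_*)$. Displacement convexity gives $H\le\mathbb E\langle\nabla\log\frac{d\rho}{d\nu_*}(X),X-X_*\rangle$ [AGS08, §§10.1, 10.4]. Separating the mean of $X-X_*$, we obtain
$$H\le\langle v(\rho),m(\rho)-m_*\rangle+\sqrt I\;\mathcal W_2(\bar\rho,\bar\nu_*). \tag{6.5}$$
By (3.1), the last term is at most $\lambda I/2+(H+\epsilon)/2$. This proves (3.2).

If $\|v(\rho)\|\le1/(8C_0\sigma)$, then (6.1) and $\|v(\rho)\|^2\le I$ give
$$2\langle v(\rho),m(\rho)-m_*\rangle\le H/4+2C_0\sigma\sqrt{IH}\le H/2+4C_0^2\sigma^2I.$$
We may take $\lambda\ge8C_0^2\sigma^2$, and (3.3) follows with $c=1/(8C_0)$. ∎

## 7 Moment Bounds along the Dynamics

**Proof of Proposition 2.** Say that a Markov kernel $P$ has parameter $a$ if, for every 1-Lipschitz $g$, the function $Pg$ is 1-Lipschitz and
$$\log Pe^{rg}\le rPg+ar^2/2\quad\text{for all }r\in\mathbb R.$$
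Parameters add under composition, and convolution with $\mathcal N(0,aI_d)$ has parameter $a$.

The kernel $R$ in (1.2) has parameter $\eta$. Indeed, $R_y$ is $\eta^{-1}$-strongly log-concave, which gives the exponential bound. Its Poincaré inequality gives $\|\nabla Rg(y)\|=\eta^{-1}\|\mathrm{Cov}_{R_y}(g,x)\|\le1$.

For smooth convex $f$, the Langevin kernel at time $t$ has parameter $2t$, by the gradient bound and the local LSI under non-negative curvature [BGL14, §5.5]. Taking $g$ linear proves the claim for the proximal sampler and for these diffusions. It extends to all convex $f$ because the diffusion is stable under weak convergence of log-concave targets [ASZ09]. ∎

## 8 Proof of The Main Theorem

Write $H_s=\mathrm H(\rho_s|\nu_*)$. For both dynamics, $H_s$ is non-increasing and
$$H_{s+u}\le\mathcal W_2^2(\rho_s,\nu_*)/u. \tag{8.1}$$
See [AGS08, §11.2] for the diffusion and [CCSW22, Theorem 2] for the proximal sampler. The diffusion is the Wasserstein gradient flow of $\mathrm H(\cdot|\nu_*)$. Thus $H_s$ and $m_s$ are locally absolutely continuous for $s>0$, and almost everywhere
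$$H_s'=-\mathrm I(\rho_s|\nu_*),\qquad m_s'=-v(\rho_s).$$

Scale so that $\sigma=1$, and set $T=\tau+2(t+w)$ and $\epsilon'=\epsilon/3$. Let $\ell$ and $\lambda$ be the constants of Theorem 1 for $(T,\epsilon')$. We may assume $\lambda\ge4\sqrt{1+T}$. By Proposition 2, Theorem 1 applies to $\rho_s$ for all $s\le t+w$.

The definition of $w$ gives $1+T\le CA(\tau+t+\ell_t^3)$ and $\ell\le C\ell_t\log A$. Hence
$$\lambda\ell\le CA^{-1/2}(\log A)^2\,w.$$
Since $A$ is large, it suffices to show that a duration $C\lambda\ell$ is enough in each case.

### 8.1 A mean at rest

Call $s$ *slow* if $\|m_s'\|\le1/(8C_0)$. The independent coupling gives $\mathcal W_2^2(\bar\rho_s,\bar\nu_*)\le(1+T)d$. At almost every slow time with $H_s\ge1$, (6.5) and (6.1) therefore give
$$H_s^2\le-2(1+T)d\,H_s'.$$
At all other times $H_s$ does not increase. So after one unit of slow time, $H_s\le2(1+T)d\le e^\ell\epsilon'$.

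At almost every slow time, (3.3) also gives
$$H_s'\le-\frac{H_s-2\epsilon'}{3\lambda}.$$
After a further $3\lambda\ell$ units of slow time, $H_s\le3\epsilon'=\epsilon$. This proves the theorem under condition 1.

### 8.2 A mean near equilibrium

Let $u=20C_0^2\lambda$. For the proximal sampler, round $u$ up to a multiple of $\eta\le1$. We use condition 2 only at the times $s=t+ju$, where it implies
$$\|m_s-m_*\|^2\le16(1+T)\le\lambda^2.$$

By (8.1), $H_{t+u}\le17(1+T)d$. Combining (8.1) with (3.1) gives the single step bound
$$H_{s+u}\le\frac{\|m_s-m_*\|^2+\lambda(H_s+\epsilon')}{u}. \tag{8.2}$$
In particular $H_{s+u}\le(\lambda+1+H_s)/4$. After $C\ell$ steps we reach $H_s\le\lambda$.

From then on, (6.1) gives $\|m_s-m_*\|^2\le4C_0^2\lambda H_s$, and (8.2) improves to
$$H_{s+u}\le(H_s+\epsilon')/4.$$
After $C\ell$ further steps, $H_s\le\epsilon$. The total duration is at most $C\lambda\ell$. ∎

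## 9 Proofs of Corollaries

**Proof of Corollary 4.** Since $\mathcal W_2(\rho_t,\nu_*)$ does not increase, $t_{\rm mean}$ is finite. Condition 2 of Theorem 3 holds at $t=t_{\rm mean}$, which gives the upper bound.

For the lower bound, suppose $r=\|m_t-m_*\|$ satisfies $r^2>16(\sigma^2+\tau+2t)$. Separate the two means by their bisecting hyperplane. Chebyshev's inequality and Proposition 2 give
$$\mathrm{TV}(\rho_t,\nu_*)\ge1-4(\sigma^2+\tau+2t)/r^2>3/4.$$
By Pinsker's inequality $H_t>1$, so $t\le t_{\rm mix}(\epsilon)$. ∎

**Proof of Corollary 5.** In (a), symmetry gives $m_s=m_*=0$ for all $s$. Apply Theorem 3 with $t=0$.

In (b), take $\sigma=1$ and let $m_s(x)$ be the mean at time $s$ when starting from $x$. By (F1), both dynamics contract centered functions in $L^2(\nu_*)$ at a universal exponential rate; for the proximal sampler see [CCSW22]. Applying this to the coordinates gives
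$$\int\|m_s(x)-m_*\|^2\nu_*(dx)\le de^{-cs}.$$
Take $t=C\log(3d/\delta)$, rounded up to a multiple of $\eta$ if needed. The times $t+ju$ of Section 8.2 do not depend on $x$, and $u\ge1$. By Markov's inequality and a union bound, condition 2 holds at all these times for $x$ outside a set of measure $\delta$. ∎

**Proof of Corollary 6.** By Corollary 5 and Pinsker's inequality, $\mathrm{TV}(\rho_{t_1},\nu_*)\le\epsilon/2$. The choice of $N$ gives $L^2t_1(3d\eta)^\beta\le\epsilon^2$. Since $\eta\le t_1$, it follows that $\eta L^2(3dt_1)^\beta\le1$.

We have $\nabla f(0)=0$ and $\langle\nabla f(x),x\rangle\ge0$, so
$$\mathbb E\|x_{k+1}\|^2\le\mathbb E\|x_k\|^2+\eta^2L^2(\mathbb E\|x_k\|^2)^\beta+2d\eta.$$
By induction, $\mathbb E\|x_k\|^2\le3dk\eta$ and $\eta\,\mathbb E\|\nabla f(x_k)\|^2\le1$ for $k\le N$. Within one step, the continuous interpolation of LMC therefore moves by at most $3d\eta$ in mean square.

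Girsanov's theorem bounds the KL-divergence of its path law from that of (1.1) by $\frac14t_1L^2(3d\eta)^\beta\le\epsilon^2/4$. Pinsker's inequality and the triangle inequality finish the proof. ∎

**Proof of Corollary 7.** (a) We have $d=\mathbb E_{\nu_*}\langle x,\nabla f\rangle\le L\sigma\sqrt d$, so $d\le L^2\sigma^2$. Run (1.2) from $0$ with $\eta^{-1}=CL^2\log(3L\sigma/\epsilon)$. By Corollary 5, $N=O(L^2\sigma^2\log^4(3L\sigma/\epsilon))$ exact steps give total variation $\epsilon/2$.

We implement $R_y$ by the approximate rejection step of [FYC23]. Draw $X,X'\sim\mathcal N(y,\eta I_d)$ independently and put $\Delta=f(X')-f(X)$. Accept $X$ with probability $\min(1,e^\Delta/2)$, and otherwise repeat.

Without the minimum, the accepted measure would be proportional to $R_y$ and would have mass at least $1/2$. Since $\Delta$ is centered and $2L^2\eta$-subgaussian, the minimum removes mass at most $Ce^{-c/(L^2\eta)}\le\epsilon/(4N)$. Each step thus takes $O(1)$ expected trials and has total variation error at most $\epsilon/(2N)$.

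(b) Take the unnormalized potential $f(x)=2d(\|x\|_K-1)_+$, which is even, convex and $2d$-Lipschitz. Then
$$e^{-f}=\int_1^\infty2d\,e^{-2d(r-1)}\mathbf 1_{rK}\,dr.$$
Since $r^d\le e^{d(r-1)}$, the corresponding target has $\nu_*(K)\ge1/2$ and $\mathrm{Cov}(\nu_*)\preceq10\sigma^2I_d$. Its restriction to $K$ is uniform. Run (a) with accuracy $c\epsilon$ until the output lies in $K$.

Bisection on $\|x\|_K\in[0,\|x\|]$ evaluates $f$ to accuracy $c\epsilon/N$ with logarithmically many membership queries in expectation. This changes each acceptance probability by a factor $1+O(c\epsilon/N)$, and so adds $O(c\epsilon)$ to the total error. ∎

## 10 Conclusion

For every convex potential, the Langevin diffusion started from a point or a Gaussian has mixed shortly after its mean has settled. The tails can delay convergence only by delaying the mean, and symmetry removes that possibility.

Three questions remain open. The term $\sigma^2\log^3d$ is matched by a lower bound of order $\sigma^2\log d$ only. Our argument uses convexity in both the inequality and the moment bound, so it does not cover the bounded perturbations of [EH21]. Finally, Example 3 rules out fast cold-start mixing for the diffusion on general non-symmetric targets, but not for an algorithm that also controls its mean.
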